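# MINIMAX LINEAR ESTIMATION WHEN THE DERIVATIVE HAS A CONCAVE MODULUS OF CONTINUITY

Claude

*Autonomous unpublished manuscript*

A function $f$ of one variable is observed in white noise, and $f'$ has a given concave modulus of continuity $\omega$. For every unbounded $\omega$ we determine the linear minimax estimators of $f(0)$ and $f'(0)$, at an interior point and at a boundary point. This settles the Hölder classes of order $1<\beta<2$. There the kernel is, apart from an explicit first arc, an infinite sequence of rescaled copies of one profile, which is characterized by a system of ordinary differential equations. We also prove that, for $f(0)$ at an interior point, the Epanechnikov kernel with its best bandwidth is at least 98.97% efficient among linear estimators, for every concave $\omega$ and every noise level. The smallest efficiency occurs when $f'$ is Lipschitz.

*AMS subject classifications.* Primary 62G05; secondary 62C20, 41A44.

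*Key words and phrases.* White noise model, linear minimax estimation, Hölder class, optimal recovery, Epanechnikov kernel.

## 1. Introduction

Let $D$ be $\mathbb R$ or $\mathbb R_+=[0,\infty)$, and suppose that the data are

$$dY(t)=f(t)\,dt+\sigma\,dW(t),\qquad t\in D,$$

with $W$ a Brownian motion. By a *modulus* we mean a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $\mathbb R_+$ with $\omega(0)=0$. A function $v$ *has modulus* $\omega$ if $|v(x)-v(y)|\le\omega(|x-y|)$ for all $x,y$. The parameter space is

$$\mathscr F_\omega(D)=\{f\in L_2(D)\cap C^1(D): f'\text{ has modulus }\omega\}.$$

For $T(f)=f(0)$ or $T(f)=f'(0)$, we seek the kernel $\psi$ which attains

$$R_L=\inf_\psi\ \sup_{f\in\mathscr F_\omega(D)}E_f\Big(\int\psi\,dY-T(f)\Big)^2 .$$

The choice $\omega(t)=Mt^{\beta-1}$, $1<\beta\le2$, gives the Hölder class of order $\beta$.

Ibragimov and Khas'minskii (1984) reduced such questions to an extremal problem, and Donoho and Liu (1991) showed that $R_L$ is at most 1.25 times the unrestricted minimax risk. On Hölder classes the same extremal problem gives the sharp constants for estimation and testing in the supremum norm [Korostelev (1993), Donoho (1994), Korostelev and Nussbaum (1999), Lepski and Tsybakov (2000)].

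Its solution has been available in two cases; see the account in Gaïffas (2007). For $\beta\le1$ it is $(1-|x|^\beta)_+$. For $\beta=2$ it is a quadratic spline with infinitely many knots, which goes back to Fuller (1961) and Gabushin (1968). Zhao (1997) derived this spline by showing that it repeats itself on smaller and smaller scales. She deduced that the Epanechnikov kernel is 99% efficient when $f'$ is Lipschitz, confirming a conjecture of Sacks and Ylvisaker (1981). Gao (2018) treated the boundary point for $\beta=2$, and Armstrong and Kolesár (2020) computed further efficiencies at integer orders. Leonov (1997, 1999) proved that the solution has compact support for every $\beta$.

For $1<\beta<2$ the constraint links all pairs of points and is not a pointwise bound on $f''$. Admissible pieces cannot be joined freely, and so the usual argument for self-similarity does not apply. We show that the oscillations of the solution die out fast enough for constraints between different oscillations to be automatic.

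Theorem 2 solves the extremal problem for every unbounded modulus, for both functionals and both domains. Theorem 3 shows that the solution is exactly self-similar for $1<\beta\le2$. For $\beta<2$ the repeated profile is given by a boundary value problem, and we do not have an elementary formula for it. Orders $\beta>2$ are not treated. Theorem 4 concerns $f(0)$ on $\mathbb R$. It shows that the efficiency found by Zhao for the Epanechnikov kernel is the minimum over all concave moduli and all noise levels.

Our starting tool is the Korneichuk–Stechkin lemma [Korneichuk (1991)]. Bagdasarov (1998) developed it for analogous problems in which the supremum norm replaces the $L_2$ norm. It is also closely related to transportation with concave cost [McCann (1999)].

## 2. Main results

For a closed, convex, symmetric class in $L_2$ on which $T$ is continuous, as here, Ibragimov and Khas'minskii (1984) and Donoho and Liu (1991) give

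$$R_L=\sup_f\frac{\sigma^2T(f)^2}{\sigma^2+\|f\|^2}.\tag{1}$$

A maximizer $f$ yields the minimax kernel $\psi=T(f)f/(\sigma^2+\|f\|^2)$. We therefore have to solve, for $b>0$,

$$V(b)=\inf\{\|f\|^2: f\in\mathscr F_\omega(D),\ T(f)=b\}.\tag{2}$$

Let $\omega'$ be the left derivative, and define a measure $\nu$ on $(0,\infty]$ by $\nu([t,\infty])=\omega'(t)$. Then

$$\omega(t)=\int\min(t,c)\,\nu(dc).\tag{3}$$

Put $Q(x)=\frac12\int_0^{|x|}\omega(2t)\,dt$. In Sections 2 and 3, $\omega$ is unbounded and hence strictly increasing.

A compact interval is an *arch* of a $C^1$ function $G$ if $G$ vanishes at both ends and $G'$ has exactly one zero in the interval. A subinterval $[x,y]$ with $G(x)=G(y)$ is a *chord*. The chords are nested, and there is one of each length up to that of the arch. We write $\lambda(x)$ for the length of the chord which has $x$ as an endpoint, with $\lambda=0$ at the zero of $G'$.

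For a compactly supported function $\phi$ on $\mathbb R_+$, put

$$\Psi(x)=\int_x^\infty\phi,\qquad G(x)=\int_x^\infty\Psi .$$

**DEFINITION.** A *Fuller spline* is a function $\phi\in C^1(\mathbb R_+)$ with knots $0=t_0<t_1<\cdots\uparrow t_\infty<\infty$ and the following properties.

- The lengths $\ell_k$ of the intervals $J_k=[t_{k-1},t_k]$ are nonincreasing, and $\phi=0$ on $[t_\infty,\infty)$.
- Each $J_k$ is an arch of $G$ on which $(-1)^kG\ge0$.
- On $J_k$, $\phi'$ is absolutely continuous and $\phi''(x)=(-1)^{k-1}\omega'(\lambda(x))$ almost everywhere.

We record the state at the knots by

$$s_k=(-1)^k\phi'(t_{k-1}),\qquad a_k=(-1)^{k-1}\phi(t_{k-1}),\qquad m_k=(-1)^{k-1}\Psi(t_{k-1}).$$

The definition implies $m_k>0$. The first lemma is that of Korneichuk and Stechkin, in the form we need.

**LEMMA 1.** *Let $I_u$, $0<u\le\ell$, be nested closed intervals with $|I_u|=u$, and let $\lambda(x)=\inf\{u:x\in I_u\}$. Let $v$ be a primitive on $I_\ell$ of*

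$$w(x)=\omega'(\lambda(x))=\int \mathbf 1\{x\in I_{\min(c,\ell)}\}\,\nu(dc).\tag{4}$$

*Then $v$ has modulus $\omega$ and increases by $\omega(u)$ across $I_u$. If the $I_u$ are the chords of an arch on which $G\le0$, then $\int_{I_\ell}G'g\le\int_{I_\ell}G'v$ for every $g$ with modulus $\omega$.*

PROOF. The map $\lambda$ carries Lebesgue measure to Lebesgue measure on $[0,\ell]$, and $\omega'$ is nonincreasing. So the integral of $w$ over a set of measure $u$ is at most $\omega(u)$, with equality for $I_u$.

Let $[x_z,y_z]$ be the chord at level $-z$. A change of variable on each branch of the arch gives

$$\int_{I_\ell}G'g=\int_0^{\max|G|}\big(g(y_z)-g(x_z)\big)\,dz .$$

The integrand is at most $\omega(y_z-x_z)$, with equality for $g=v$. □

**LEMMA 2.** *Let $t_0<t_1<\cdots\uparrow t_\infty$, and let $v$ be continuous on $[t_0,\infty)$ and constant after $t_\infty$. Suppose that $v$ is alternately increasing and decreasing on the intervals $J_k=[t_{k-1},t_k]$, that it has modulus $\omega$ on each, and that $|v(t_k)-v(t_{k-1})|$ is nonincreasing in $k$. Then $v$ has modulus $\omega$ on $[t_0,\infty)$.*

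PROOF. The ranges $v(J_k)$ are nested. Take $x\in J_k$ and $y>t_k$. Then $v(y)\in v(J_{k+1})\subset v(J_k)$, and $v(t_k)$ is an endpoint of both ranges.

If $v(y)$ lies between $v(x)$ and $v(t_k)$, both values $v(x),v(y)$ are taken on $[x,t_k]$. Otherwise $v(x)$ lies between $v(t_k)$ and $v(y)$, and both are taken on $J_{k+1}\cap[t_k,y]$. In either case they are taken in a single $J_i$, at points at most $y-x$ apart. □

By these lemmas, a Fuller spline $\phi$ belongs to $\mathscr F_\omega(\mathbb R_+)$. Applying Lemma 1 on every arch, with signs reversed for even $k$, gives

$$\int_0^\infty\Psi\,(g'-\phi')\ge0,\qquad g\in\mathscr F_\omega(\mathbb R_+).\tag{5}$$

After an integration by parts, this implies

$$\|g\|^2\ge\|\phi\|^2+2m_1\big(g(0)-a_1\big)+\|g-\phi\|^2.\tag{6}$$

The main point is that Fuller splines exist.

**THEOREM 1.** *Let $\omega$ be an unbounded modulus.*

*(a) Let $N$ be continuous on $\mathbb R_+\times\mathbb R^2$ with $N(0,0,0)<0$. Suppose, for some $b>0$, that $N(s,a,m)>0$ whenever $s>b$, $a>b$ and $m>0$. Then some Fuller spline satisfies $N(s_1,a_1,m_1)=0$.*

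*(b) For each $a>0$ there is exactly one Fuller spline with $\phi(0)=a$, and there are no others. Each satisfies*

$$s_k,a_k>0,\qquad s_{k+1}\le s_k/3,\qquad \ell_{k+1}\le\ell_k/3.\tag{7}$$

PROOF. (i) *Trial functions.* Let $\Xi$ be the set of Lipschitz functions $\xi$ on $[0,1]$ with $\xi(1)=0$ and $-\frac12\le\xi'\le0$. It is convex and compact, and on it the $L_2$ and uniform topologies agree. For $\xi\in\Xi$, the intervals $[\xi(u),\xi(u)+u]$ are nested in $[0,1]$ and their midpoints are at most $\frac12$.

Fix a small $\epsilon>0$, and take parameters

$$\ell_1\in[\epsilon,1/\epsilon],\qquad \rho_k\in[0,\tfrac12],\qquad \xi_k\in\Xi\qquad(k\ge1).$$

Define $\ell_{k+1}$ by $\omega(\ell_{k+1})=\rho_k\omega(\ell_k)$. Concavity gives $\ell_{k+1}\le\rho_k\ell_k$. Put $t_k=\ell_1+\dots+\ell_k$, and let $w_k$ be the function (4) for the intervals

$$A_k(u)=t_{k-1}+\ell_k[\xi_k(u),\xi_k(u)+u],\qquad 0<u\le1 .$$

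Let $\phi$ be the $C^1$ function which vanishes after $t_\infty$ and has $\phi''=(-1)^{k-1}w_k$ on $J_k$. Define $s_k,a_k,m_k$ as before. Then

$$s_k=\omega(\ell_k)-\omega(\ell_{k+1})+\omega(\ell_{k+2})-\cdots\ge0 .$$

The mass of $w_k$ is at most $2^{1-k}\omega(1/\epsilon)$. By (4) and dominated convergence, $\phi$, $\Psi$ and $G$ depend continuously, in the uniform norm, on the parameters in the product topology. The numbers $s_k,a_k,m_k$ are also continuous in the parameters.

Fix $k$, and write $\ell=\ell_k$ and $\mu_j=\int(y-t_{k-1})^jw_k(y)\,dy$. Taylor's formula at $t_k$ gives

$$\begin{aligned}
s_k&=\mu_0-s_{k+1},\\
a_k&=\mu_1-\ell s_{k+1}-a_{k+1},\\
2m_k&=\mu_2-\ell^2s_{k+1}-2\ell a_{k+1}-2m_{k+1},\\
6(-1)^{k-1}\int_{J_k}\Psi&=\mu_3-\ell^3s_{k+1}-3\ell^2a_{k+1}-6\ell m_{k+1}.
\end{aligned}\tag{8}$$

The mean of $y^3$ over $[c-h,c+h]$ is $c^3+ch^2$, which is at most $\frac14$ if $h\le c\le\frac12$. Hence (4) also gives

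$$\mu_3\le\ell^3\mu_0/4.\tag{9}$$

With $+$ denoting the positive part, put

$$F_k=\mu_3-\ell^3s_{k+1}-3\ell^2a_{k+1}^+-6\ell m_{k+1}^+,\qquad H_k(u)=(-1)^{k-1}\int_{A_k(u)}\Psi .$$

Consider the map

$$\ell_1\mapsto\Pi\big(\ell_1-N(s_1,a_1,m_1)\big),\qquad \rho_k\mapsto\Pi(\rho_k+F_k),\qquad \xi_k\mapsto\Pi(\xi_k+H_k).$$

Here $\Pi$ is the nearest point projection onto the relevant factor, taken in $L_2[0,1]$ for $\Xi$. This is a continuous map of a compact convex product into itself. By the Schauder–Tychonoff theorem it has a fixed point, which we now examine.

(ii) *$G$ vanishes at the knots.* Suppose $\ell_k>0$ and $\rho_k=0$. Then $\phi$ vanishes after $t_k$, so $F_k=\mu_3>0$ and $\rho_k$ is not fixed. By induction, all $\ell_k$ and $\rho_k$ are positive. Since $\rho_k>0$ is fixed, $F_k\ge0$. It follows from (8) that

$$a_k\ge\mu_1-\mu_3/\ell^2>0,\qquad 2m_k\ge\mu_2-\mu_3/\ell>0.\tag{10}$$

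By (9) we also have $s_{k+1}\le\mu_0/4$, that is, $s_{k+1}\le s_k/3$ and $s_k\ge\frac34\omega(\ell_k)$. Since $\omega(\ell_k)=s_k+s_{k+1}$, this gives $\rho_k\le\frac13$ and proves (7).

Thus $\rho_k$ is interior to $[0,\frac12]$, and so $F_k=0$. By (10) the positive parts in $F_k$ may be removed. The last line of (8) then shows that $\int_{J_k}\Psi=0$ for all $k$. Hence $G(t_k)=0$ for all $k\ge0$.

(iii) *The intervals $A_k(u)$ are the chords.* Let $k$ be odd; for even $k$ reverse the signs. On $J_k$, $\phi$ is convex, starts positive and ends negative. So $\Psi$ first decreases and then increases, going from $m_k>0$ to $-m_{k+1}<0$. It has exactly one zero $c$, and $\phi(c)>0$. Thus $J_k$ is an arch with $G\le0$. By convexity,

$$\phi(x)>\phi(c)>\phi(y)\qquad\text{for }x<c<y\text{ in }J_k .$$

Let $[x,y]$ be the chord at level $-z$. Then $dx/dz=1/\Psi(x)$ and $dy/dz=1/\Psi(y)$, so

$$\frac{d}{dz}\big(\Psi(x)^2-\Psi(y)^2\big)=2\big(\phi(y)-\phi(x)\big)<0 .$$

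The bracket on the left vanishes at the largest $z$. Therefore $\Psi(x)>|\Psi(y)|$ on every chord, and

$$\frac{dx}{d(y-x)}=\frac{\Psi(y)}{\Psi(x)-\Psi(y)}\in(-\tfrac12,0).\tag{11}$$

So the chords are generated by some $\xi^*\in\Xi$.

The value $H_k(u)$ is $G$ at the left end of $A_k(u)$ minus $G$ at its right end. As $G$ decreases and then increases, $H_k(u)$ is positive if $\xi_k(u)<\xi^*(u)$ and negative if $\xi_k(u)>\xi^*(u)$. But $\xi_k=\Pi(\xi_k+H_k)$ implies $\int_0^1H_k(\xi^*-\xi_k)\le0$. Hence $\xi_k=\xi^*$, and $\phi$ is a Fuller spline.

(iv) *The condition $N=0$.* Let $\epsilon$ be small. If $\ell_1=\epsilon$, then $(s_1,a_1,m_1)$ is near zero by (8), so $N<0$ and $\ell_1$ is not fixed.

Suppose $\ell_1=1/\epsilon$. We have $y-y^3/\ell_1^2\ge\frac12$ on $[1,\ell_1-1]$, so (10) and Lemma 1 give

$$a_1\ge\tfrac12\big(\omega(\ell_1)-2\omega(1)\big).$$

Also $s_1\ge\frac34\omega(\ell_1)$. Since $\omega$ is unbounded, $N>0$, and again $\ell_1$ is not fixed. Therefore $\ell_1$ is interior and $N=0$. This proves (a).

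(v) *Uniqueness.* Part (a) with $N=a-b$ gives a Fuller spline with any prescribed $\phi(0)=b>0$, and it satisfies (7). By (6), two Fuller splines with the same $\phi(0)$ coincide. Taking $g=0$ in (6) shows that $\phi(0)>0$ for every Fuller spline. □

We can now solve (2).

**THEOREM 2.** *Let $\omega$ be an unbounded modulus and $b>0$. In each case below, (2) has a unique solution $f$. It is the only $C^1$ function of the stated form for which $f(x)=\phi(x-d)$ on $[d,\infty)$, with $\phi$ a Fuller spline.*

*(a) If $T(f)=f(0)$ and $D=\mathbb R_+$, then $d=0$ and $a_1=b$.*

*(b) If $T(f)=f(0)$ and $D=\mathbb R$, then $f$ is even, $f=b-Q$ on $[0,d]$, and $\omega(2d)=2s_1$.*

*(c) If $T(f)=f'(0)$, then $f'=b-\omega$ on $[0,d]$ and $\omega(d)=b+s_1$. For $D=\mathbb R$, $f$ is odd. For $D=\mathbb R_+$, $\int f=0$.*

PROOF. Case (a) follows from Theorem 1 and (6). Consider (b) and (c).

(i) *Existence.* In (b), apply Theorem 1(a) with $d=\frac12\omega^{-1}(2s)$ and $N=a+Q(d)-b$.

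In (c), put $d=\omega^{-1}(b+s)$ and $f(x)=a-\int_x^d(b-\omega)$ on $[0,d]$. This function is concave. Concavity of $\omega$ gives

$$f(0)\ge a+d(s-b)/2.\tag{12}$$

Take $N=f(0)$ for $D=\mathbb R$, and $N=m+\int_0^df$ for $D=\mathbb R_+$. Both are negative at $(0,0,0)$. By (12), both are positive when $s>b$ and $a,m>0$. So Theorem 1(a) applies.

(ii) *Admissibility.* On its first arch, $\phi'$ varies by $s_1+s_2<2s_1$.

In (b), $f'$ falls by $2s_1$ on $[-d,d]$, where it has modulus $\omega$ by Lemma 1 with $I_u=[-u/2,u/2]$. Lemma 2 shows that it has modulus $\omega$ on $[-d,\infty)$, and by symmetry on $(-\infty,d]$. For $x<-d$ and $y>d$ we have $|f'(x)-f'(y)|\le2s_1=\omega(2d)$.

In (c) we have $f(0)\le0$ for both domains, since on $\mathbb R_+$ concavity would otherwise give $\int f>0$. So $s_1<b$ by (12), and $f'$ falls by more than $2s_1$ on $[0,d]$. Lemma 2 applies on $\mathbb R_+$. The even extension of $f'$ has the same modulus.

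(iii) *Optimality.* Let $g$ be admissible in (2). On $\mathbb R$ we may replace $g$ by its even part in (b) and by its odd part in (c). This preserves admissibility, and it strictly lowers the norm unless $g$ is unchanged. Put $\Psi_f(x)=\int_x^\infty f$. By (5),

$$\int_0^\infty f(g-f)\ge\Psi_f(0)\big(g(0)-f(0)\big)+\int_0^d\Psi_f\,(g'-f').$$

The first term on the right is zero in every case.

On $[0,d]$ we have $g'\ge f'$, because $2g'(x)=g'(x)-g'(-x)\ge-\omega(2x)$ in (b), and $g'(x)\ge b-\omega(x)$ in (c).

Also $\Psi_f\ge0$ on $[0,d]$. Indeed, $f$ is concave there with $f(d)>0$, so it changes sign at most once, from negative to positive. Thus $\Psi_f$ is smallest at an endpoint, and $\Psi_f(0)\ge0$ and $\Psi_f(d)=m_1>0$.

It follows that $\|g\|^2\ge\|f\|^2+\|g-f\|^2$. □

For Hölder classes, uniqueness now allows us to use the scaling idea of Fuller and Zhao.

**THEOREM 3.** *Let $\omega(t)=t^\alpha$ with $0<\alpha\le1$, and put $\beta=1+\alpha$.*

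*(a) Exactly one Fuller spline $\phi_\beta$ has $t_1=1$, and the others are its dilates $h^\beta\phi_\beta(x/h)$. There is a number $q$, with $0<q^\alpha\le\frac13$, such that*

$$\phi_\beta(1+qx)=-q^\beta\phi_\beta(x),\qquad x\ge0.\tag{13}$$

*Its knots are $t_k=(1-q^k)/(1-q)$.*

*(b) Let $(\Psi_\pm,\phi_\pm,v_\pm)(u)$ be the values of $(\Psi,\phi_\beta,\phi_\beta')$ at the right $(+)$ and left $(-)$ ends of the chord of length $u$ in $[0,1]$. For $0<u\le1$ we have $\Psi_+<0<\Psi_-$ and*

$$\frac d{du}(\Psi_\pm,\phi_\pm,v_\pm)=\frac{\Psi_\mp}{\Psi_--\Psi_+}\,\big(-\phi_\pm,\ v_\pm,\ \alpha u^{\alpha-1}\big).\tag{14}$$

*The two triples agree at $u=0$, and at $u=1$,*

$$(\Psi_+,\phi_+,v_+)=-\big(q^{\beta+1}\Psi_-,\ q^\beta\phi_-,\ q^{\beta-1}v_-\big).\tag{15}$$

*These conditions have no other solution which is continuous on $[0,1]$ and has $0<q<1$.*

PROOF. (i) If $\phi$ is a Fuller spline, so are $h^\beta\phi(x/h)$ and $-\phi(t_1+x)$. By Theorem 1(b), all Fuller splines are dilates of one of them. In particular $-\phi_\beta(1+\cdot)$ is a dilate of $\phi_\beta$, which is (13). The bound on $q^\alpha=s_2/s_1$ is (7).

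(ii) The system (14) follows from the identity in (11), and (15) follows from (13).

Conversely, take a solution, and put $p_\pm=\Psi_\mp/(\Psi_--\Psi_+)$. Then $p_-<0<p_+$ and $p_+-p_-=1$. The points $x(u)=-\int_u^1p_-$ and $y(u)=x(u)+u$ together sweep out $[0,1]$. Assign the two triples to them. This defines continuous functions $\Psi,\phi,v$ on $[0,1]$ with $\Psi'=-\phi$ and $\phi'=v$. Moreover $v'=\alpha u^{\alpha-1}$ at $x(u)$ and $y(u)$.

Extend the three functions by the scaling in (13) and (15), and by zero after $1/(1-q)$. They remain continuous, so $\Psi(x)=\int_x^\infty\phi$. Next,

$$\frac d{du}\int_{x(u)}^{y(u)}\Psi=p_+\Psi_+-p_-\Psi_-=0 .$$

Hence $G(x(u))=G(y(u))$. In particular $G(0)=G(1)=-q^{\beta+2}G(0)$, so both vanish. Thus $\phi$ is a Fuller spline with $t_1=1$, and $\phi=\phi_\beta$. □

The oscillations disappear very rapidly as $\beta\downarrow1$.

**COROLLARY.** *As $\alpha\to0$, $q^\alpha\sim\alpha/2$.*

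PROOF. Let $w=\phi_\beta''$ on $[0,1]$, and let $c$ be the zero of $\Psi$ there. By (11), $c\le\frac12$, and at least half of the unit mass of $w$ lies to the right of $c$. Also $a_2,m_2\le q\le3^{-1/\alpha}=o(\alpha)$. So the equations $\Psi(c)=0$ and $\int_0^1\Psi=0$ become

$$(1-c)^2s_2=\int_c^1(y-c)^2w(y)\,dy+o(\alpha),\qquad s_2=\mu_3+o(\alpha).$$

For $y>c$ we have $\alpha y^{\alpha-1}\le w(y)\le\alpha(y-c)^{\alpha-1}$. Therefore $s_2=O(\alpha)$, and $c^3\le2\mu_3\to0$. The same bounds now show that the integral is asymptotic to $\alpha/2$. Finally, $s_2=q^\alpha/(1+q^\alpha)$. □

## 3. The linear minimax risk

The function $V$ is finite and convex, hence continuous. Moreover $V(b)/b^2\to\infty$ as $b\to\infty$. Otherwise there would be functions $g_n=f_n/b_n$, bounded in $L_2$, which differ from their tangent lines at $0$ by $o(1)$ on compact sets. These lines would have to tend to zero, contradicting $T(g_n)=1$.

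The supremum in (1) is therefore attained. For every unbounded modulus and every $\sigma$, the minimax kernel is $bf/(\sigma^2+V(b))$, where $f$ is given by Theorem 2 and $b$ maximizes $b^2/(\sigma^2+V(b))$.

For Hölder classes, the risk for $f(0)$ can be expressed through the single number

$$C_\beta=\phi_\beta(0)\big/|\phi_\beta'(0)|^{\beta/\alpha}.$$

This ratio is unchanged by dilation, so every Fuller spline has $a_1=C_\beta s_1^{\beta/\alpha}$.

**LEMMA 3.** *For $\omega(t)=t^\alpha$, every Fuller spline satisfies*

$$a_1^2=2m_1s_1,\qquad \|\phi\|^2=\frac{\beta}{2\beta+1}\,\frac{a_1^3}{s_1}.$$

PROOF. The integral of $\Psi$ over a chord is zero, so (4) gives $\int_0^\infty\Psi\phi''=0$. Since $(\Psi\phi'+\phi^2/2)'=\Psi\phi''$, the first identity follows.

Taking $g=h^\beta\phi(\cdot/h)$ in (6) gives $(h^{2\beta+1}-1)\|\phi\|^2\ge2m_1a_1(h^\beta-1)$ for all $h>0$. Differentiation at $h=1$ yields $(2\beta+1)\|\phi\|^2=2\beta m_1a_1$. □

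Now let $\omega(t)=Mt^{\beta-1}$, $T(f)=f(0)$ and $r=2\beta/(2\beta+1)$. By scaling, $V(b)=IM^{-1/\beta}b^{2+1/\beta}$ for a constant $I$. Then (1) gives

$$R_L=r^r(1-r)^{1-r}I^{-r}M^{2-2r}\sigma^{2r}.\tag{16}$$

At a boundary point, Lemma 3 shows that $I$ equals

$$I_\beta^+=\frac{\beta}{2\beta+1}\,C_\beta^{\alpha/\beta}.$$

At an interior point, take $M=1$ and $d=s_1=\frac12$ in Theorem 2(b). Put $a=2^{-\beta/\alpha}C_\beta$, $b=a+1/(4\beta)$ and $h^\alpha=(1+q^\alpha)/2$. The extremal function is

$$f(x)=\begin{cases}b-(2|x|)^\beta/(4\beta),&|x|\le\frac12,\\[2pt] h^\beta\phi_\beta\big((|x|-\frac12)/h\big),&|x|\ge\frac12,\end{cases}$$

and $I$ equals

$$I_\beta=b^{-2-1/\beta}\left(b^2-\frac b{2\beta(\beta+1)}+\frac1{16\beta^2(2\beta+1)}+\frac{4\beta a^3}{2\beta+1}\right).$$

The number $I_\beta^{-r/2}$ is the optimal recovery constant which enters the supremum norm results cited in Section 1.

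For $\beta=2$ we have $\mu_j=1/(j+1)$ on the first arch. The first two lines of (8) give $s_1=1/(1+q)$ and $C_2=(1-q^2)/(2+2q^2)$. With Lemma 3, the third line reduces to $q^4-3q^3-4q^2-3q+1=0$. Hence

$$q=0.24212\ldots,\qquad C_2=\Big(\frac{\sqrt{33}-1}{24}\Big)^{1/2}=0.444623\ldots,$$

$$I_2=1.52803\ldots,\qquad I_2^+=0.26672\ldots.$$

These agree with the values of Fuller (1961), Zhao (1997) and Gao (2018).

## 4. The efficiency of the Epanechnikov kernel for all moduli

Let $D=\mathbb R$, $T(f)=f(0)$ and $K(x)=\frac34(1-x^2)_+$. Let $R_E$ be the maximum risk over $\mathscr F_\omega(\mathbb R)$ of the kernel $h^{-1}K(x/h)$, minimized over $h$. The modulus may now be bounded. Put

$$\theta=\Big(\frac{16\sqrt2}{15\,I_2}\Big)^{2/5}=0.9948\ldots.$$

**THEOREM 4.** *For every concave modulus $\omega$ and every $\sigma>0$,*

$$R_L/R_E\ge\theta^2=0.9897\ldots.$$

*Equality holds when $\omega(t)=Mt$.*

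We reduce the theorem to a statement which is preserved when moduli are added. The two quantities

$$B=\int K(x)Q(x)\,dx,\qquad B_1=\int K(x)\,xQ'(x)\,dx$$

are linear in $\omega$.

**LEMMA 4.** *For every modulus there is an $f\in\mathscr F_\omega(\mathbb R)$ with*

$$f(0)=\theta(B+2B_1),\qquad \|f\|^2\le\tfrac{20}3B_1^2 .$$

PROOF. First let $\omega(t)=\min(t,2\gamma)$, where $0<\gamma\le\infty$. The conditions $|f''|\le1$ and $|f'|\le\gamma$ then suffice for admissibility, and $Q'(x)=\min(x,\gamma)$ for $x\ge0$. Integration by parts gives

$$B=\frac18\int_0^{\min(\gamma,1)}(1-t)^3(3+t)\,dt,\qquad B_1=\frac38\int_0^{\min(\gamma,1)}(1-t^2)^2\,dt.\tag{17}$$

For $\gamma\ge1$ these equal $\frac1{10}$ and $\frac15$. For $\gamma\le1$, put $y=1-\gamma^2$ and $\tau_0=1+y^2/8$. Then

$$B+2B_1=\gamma(\tau_0-\gamma/2),\qquad B_1=\gamma(8+4y+3y^2)/40.\tag{18}$$

Write $b=\theta(B+2B_1)\le\frac12$ and $C=C_2$.

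(i) *The case $b\le(\frac12+C)\gamma^2$.* Here $\gamma>\frac23$, since for $\gamma\le\frac23$ formula (18) gives $b/\gamma>\frac23$.

Take for $f$ the solution in Theorem 2(b) for the modulus $t$ and the height $b$. Its largest slope is $(b/(\frac12+C))^{1/2}\le\gamma$, so it is admissible. Also

$$\|f\|^2=I_2b^{5/2}=\tfrac4{15}(2B+4B_1)^{5/2}.$$

We therefore need $2B+4B_1\le(5B_1)^{4/5}$. For $\gamma\ge1$ this is an equality. For $\frac23<\gamma<1$, put $\delta=1-5B_1$. By (17),

$$0\le\delta\le\tfrac52(1-\gamma)^3,\qquad 2B+4B_1\le1-\tfrac45\delta-\tfrac3{16}(1-\gamma)^4 .$$

The binomial series gives $(1-\delta)^{4/5}\ge1-\frac45\delta-\frac15\delta^2$. Since $\frac15\delta^2\le\frac5{36}(1-\gamma)^4$ and $\frac5{36}<\frac3{16}$, the required inequality holds.

(ii) *The case $b>(\frac12+C)\gamma^2$.* Here $\gamma<0.73$. Define $\tau$ by $b=\gamma(\tau-\gamma/2)$, so that $b-Q(x)=\gamma(\tau-x)$ for $x\ge\gamma$.

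Let $f$ be even and equal to $b-Q$ until its value falls to $C\gamma^2$. This happens on the linear part. Continue with the Fuller spline for the modulus $t$ which has $s_1=\gamma$. The function $f$ is admissible. Direct integration and Lemma 3 give

$$\|f\|^2=\tfrac23\gamma^2\big(P(\tau)+\tfrac15C^3\gamma^3\big),\qquad P(\tau)=\tau^3-\gamma^2\tau+\tfrac25\gamma^3 .$$

By (18), we have to show that

$$P(\tau)+\tfrac15C^3\gamma^3\le S,\qquad S=\tfrac25(1+y+y^2)+\tfrac3{20}y^3+\tfrac9{160}y^4.\tag{19}$$

We have

$$\tau_0^3-\gamma^2\tau_0=y+\tfrac14y^2+\tfrac18y^3+\tfrac3{64}y^4+\tfrac1{512}y^6,$$

$$\gamma^3=(1-y)^{3/2}\le1-\tfrac32y+\tfrac38y^2+\tfrac1{16}y^3+\tfrac3{128}y^4+\tfrac5{128}y^5 .$$

The inequality holds because the coefficients of order five and higher in the binomial series are positive and sum to $\frac5{128}$. On substituting in $P(\tau_0)$, the terms up to order four are exactly those of $S$. Thus

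$$P(\tau_0)\le S+\tfrac9{512}y^5 .$$

Next, $\tau_0-\tau=(1-\theta)(\tau_0-\gamma/2)$, and $0.99<\theta<0.995$. Hence $\tau\ge0.99\tau_0$ and

$$P(\tau_0)-P(\tau)\ge0.005\,(\tau_0-\gamma/2)(2.97\tau_0^2-\gamma^2).$$

Both $\frac9{512}$ and $\frac15C^3$ are less than $0.0176$. So (19) follows from

$$3.52\,(y^5+\gamma^3)\le(\tau_0-\gamma/2)(2.97\tau_0^2-\gamma^2).\tag{20}$$

The left side is convex in $\gamma^2$ and the right side is decreasing in $\gamma$. Their values satisfy the following bounds.

| $\gamma$ | 0 | 0.2 | 0.4 | 0.73 |
|---|---|---|---|---|
| left side at most | 3.52 | 2.90 | 1.70 | 1.45 |
| right side at least | 4.22 | 3.70 | 2.98 | 1.72 |

On each of the three intervals, both endpoint values of the left side are below the minimum of the right side. This proves (20).

(iii) *General $\omega$.* Let $f_c$ be the function just constructed for the modulus $\min(t,c)$, and put $f=\int f_c\,\nu(dc)$. Both $f_c(0)$ and $\sup|f_c'|$ are $O(\min(c,1))$. So the integral and its derivative converge locally uniformly, and $f'$ has modulus $\omega$ by (3).

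The value of $f(0)$ follows from the linearity of $B$ and $B_1$. The bound $\|f\|\le(20/3)^{1/2}B_1$ follows from Minkowski's inequality. □

PROOF OF THEOREM 4. The even part of any $g\in\mathscr F_\omega(\mathbb R)$ differs from $g(0)$ by at most $Q$. So the maximum risk at bandwidth $h$ is at most

$$\Big(\int K(x)Q(hx)\,dx\Big)^2+\frac{3\sigma^2}{5h}.\tag{21}$$

This is differentiable in $h$, and it tends to infinity as $h\to0$ and as $h\to\infty$. Hence it has a minimizer $h$. Rescaling the axis replaces $\omega(t)$ by $h\omega(ht)$ and $\sigma^2$ by $\sigma^2/h$, and leaves the risks unchanged. We may therefore assume that the minimizer is $h=1$.

The derivative of (21) vanishes there, so $\frac35\sigma^2=2BB_1$ and

$$R_E\le B(B+2B_1).$$

The function in Lemma 4 has $\|f\|^2/\sigma^2\le2B_1/B$. By (1),

$$R_L\ge\frac{\theta^2(B+2B_1)^2}{1+2B_1/B}=\theta^2B(B+2B_1)\ge\theta^2R_E .$$

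If $\omega(t)=Mt$, the bound (21) is attained by the function in Theorem 2(b) with $b$ large. Then $R_E=\frac34\,15^{-1/5}M^{2/5}\sigma^{8/5}$, and (16) gives $R_L/R_E=\theta^2$. □

Thus only the bandwidth needs to be matched to $\omega$ and $\sigma$. With the bound of Donoho and Liu, the Epanechnikov estimator is also more than 79% efficient among all estimators of $f(0)$, on every class $\mathscr F_\omega(\mathbb R)$.
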